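# An Additive First Stage Identifies Symmetric, Nonperiodic Measurement Error: One Instrument for Conditional Moment Models with an Endogenous, Mismeasured Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conditional moment models in which a continuous regressor is both endogenous and mismeasured, with one report and one instrument. The true regressor is an unknown index of the instrument plus an independent disturbance that has an exponential moment. Either the index has a positive density on the line, or it varies over an interval and the disturbance has a suitably analytic density. Given the true value, the measurement error is integrable, symmetric, and independent of the instrument. Its distribution may otherwise depend on the true value in any way.

We prove that the report and the instrument alone identify the first stage and the entire error distribution, unless that distribution is a periodic function of the true value. The exception is sharp, and classical error is its leading case. Since the outcome is not used, endogeneity is unrestricted. If the error is also nondifferential and its operator is injective, every parameter identified from error-free data remains identified. Under further conditions, symmetry can be replaced by two moment restrictions or one quantile restriction. We give a consistent, convex two-stage estimator of a nonparametric instrumental regression under full support, and a root-n estimator of a linear normal first stage.

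**Key Words:** Conditional moment restrictions, endogeneity, nonclassical measurement error, instrumental variable, blind deconvolution

## 1 Introduction

Our starting point is the conditional moment model

$$E[\rho(Y_1,Y_2,\theta_0,h_0(\cdot))\mid X]=0, \tag{1}$$

where $Y_1$ is an outcome, $Y_2$ is a scalar endogenous regressor, $X$ is an instrument, $\theta_0$ is a finite dimensional parameter, and $h_0$ is an unknown function (Newey and Powell (2003), Ai and Chen (2003)). The leading example is the nonparametric instrumental regression

$$E[Y_1-h_0(Y_2)\mid X]=0. \tag{2}$$

In place of $Y_2$ we observe a report $Y_2^*=Y_2+\varepsilon$. The distribution of $\varepsilon$ is unknown and may depend on $Y_2$.

In a linear model, one instrument handles both endogeneity and measurement error. Song (2011, 2015) asks whether the same holds in (1). He proposes to recover the distribution of the error-free data first, and then to estimate (1) from it. His first stage follows Hu and Schennach (2008), who use the outcome as an additional indicator of $Y_2$. This requires $Y_1$ to be independent of $X$ given $Y_2$ (Song (2011), Assumption 3.2(i)). But then $E[Y_1-E(Y_1\mid Y_2)\mid X]=0$, so the ordinary regression function solves (2). If the solution is unique, $Y_2$ is exogenous. To allow for endogeneity, the first stage must do without this assumption.

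We show that it can do without the outcome altogether. Let $Y_2=g(X)+V$, where $V$ is independent of $X$ and has an exponential moment. Given $Y_2$, let $\varepsilon$ be integrable, symmetric, and independent of $X$. Under a support condition, Theorem 3.1 shows that the distribution of $(Y_2^*,X)$ identifies $g$, the law of $V$, and the conditional law of $\varepsilon$, unless the last is periodic in $Y_2$. No completeness condition is needed, and the error law need not be smooth or have a nonvanishing characteristic function.

The dependence of the error on the true value is what gives identification. The first-stage residual is $R=V+\varepsilon$. With classical error, nothing distinguishes its two components. But if the error variance rises with $Y_2$, a large $V$ brings a noisy $\varepsilon$. This skews $R$, and the amount of skewness reveals $V$. When $V$ is normal and the moments exist,

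$$E[R^3\mid g(X)=z]=3\,\mathrm{Var}(V)\,\frac{d}{dz}E[R^2\mid g(X)=z]. \tag{3}$$

Theorem 3.1 is a nonparametric counterpart of this identity.

Two further theorems relax symmetry. Theorem 3.2 allows unbiased errors whose third moment is affine in their variance, under a condition on the variance function. Theorem 3.3 allows biased errors with one known quantile, given a linear first stage, smoothness conditions, and a richness condition that holds generically. Theorem 3.4 then carries out the identification step of Song's program with unrestricted endogeneity.

Earlier nonparametric results for continuous regressors that are both endogenous and mismeasured use a known error distribution or a second measurement (see, for instance, Adusumilli and Otsu (2018), Song, Schennach, and White (2015)). Battistin and De Nadai (2015) and Hahn and Ridder (2017) use control variables in parametric models. With classical error, Evdokimov, Kalnina, and Zeleneev (2024) find that one instrument only bounds the partial effects in probit and Tobit models. For a binary regressor, DiTraglia and García-Jimeno (2019) expose a similar conflict between endogeneity and earlier assumptions, and restore identification with higher moments of the outcome.

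Our first stage is that of Newey (2001) and Schennach (2007), who use an exogenous outcome equation to recover the law of $V$. Hu, Schennach, and Shiu (2022) and Evdokimov and Zeleneev (2024) also rely on an exogenous outcome to treat nonclassical errors. Symmetry is used to deconvolve an unknown classical error by Delaigle and Hall (2016), and heteroskedasticity is used to identify linear models by Lewbel (2012). The first step of our main proof is a version of the cross-relation device of Xu, Liu, Tong, and Kailath (1995). We know of no earlier result that identifies an unknown nonclassical error distribution from an additive first stage alone.

Section 2 sets up the two stages, and Section 3 contains the identification results. Sections 4 and 5 treat consistency and asymptotic normality, and Section 6 concludes. Proofs are collected in the Mathematical Appendix.

## 2 The Two-Stage Approach

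The first stage recovers the distribution of $(Y_2,Y_2^*,X)$ from that of $(Y_2^*,X)$. The second stage brings in $Y_1$. Correctly measured covariates are suppressed, since the identification results can be applied conditionally on them. Write $T=g(X)$ and $R=Y_2^*-T$.

**Assumption 2.1** $Y_2=g(X)+V$, where $V$ is independent of $X$, $E[V]=0$, and $E[e^{r|V|}]<\infty$ for some $r>0$.

**Assumption 2.2** $\varepsilon$ is independent of $X$ given $Y_2$.

**Assumption 2.3** One of the following holds.

(i) $T$ has a density that is positive almost everywhere on $\mathbb R$.

(ii) The support of $T$ has a finite accumulation point, and $V$ has a density $f_V$ that extends holomorphically to a strip $|\mathrm{Im}\,v|<r'$, with $\sup_{|y|<r'}\int|f_V(v+iy)|\,dv<\infty$.

Assumption 2.2 is Song's Assumption 3.2(ii). Assumption 2.3(ii) allows an instrument with an arbitrarily short range. It covers normal and logistic disturbances and their convolutions with other laws. Under either version, the law of $Y_2$ is equivalent to Lebesgue measure.

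Let $\mu$ be the law of $V$ and $\phi$ its characteristic function. Let $K_s$ be the law of $\varepsilon$ given $Y_2=s$. We call $(g,\mu,K)$ a *structure*. An object is *identified* if it takes the same value, up to null sets, in all structures that satisfy the listed assumptions and generate the same observed distribution. The same version of Assumption 2.3 is imposed on all of them. Conditions stated for the *true* structure are not imposed on its rivals.

Define

$$k_t(s)=\int e^{ite}K_s(de),\qquad A_t(z)=\int e^{itv}k_t(z+v)\,\mu(dv). \tag{4}$$

Then $E[e^{itR}\mid X]=A_t(T)$. Once $g$ is known, the data determine $A_t$ almost everywhere on $\mathbb R$ (Lemma A.2). The first-stage problem is to recover both $\mu$ and $k$ from (4).

## 3 Identification of Distributions

### 3.1 Symmetric Errors

**Definition 3.1** $K$ is *periodic* if, for some $a>0$, $K_{s+a}=K_s$ for almost every $s$.

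**Assumption 3.1** Each $K_s$ is symmetric about zero, and $E[|\varepsilon|\mid X]<\infty$ almost surely.

Classical errors are periodic, because $K_s$ is constant. Nondegenerate multiplicative errors are not, and neither is any error whose scale is a nonconstant monotone function of $Y_2$. Assumption 3.1 lets the scale, the shape, and the probability of an exact report vary with $Y_2$, continuously or not.

Consider the following equation, which is linear in an unknown probability measure $\nu$:

$$\mathrm{Im}\int e^{-itv}A_t(z+v)\,\nu(dv)=0\quad\text{for every } t \text{ and almost every } z. \tag{5}$$

The true $\mu$ solves it. Indeed, for $\nu=\mu$ the integral is

$$\iint e^{it(v'-v)}k_t(z+v+v')\,\mu(dv)\mu(dv').$$

Since $k_t$ is real, exchanging $v$ and $v'$ shows that this expression equals its complex conjugate. Our main result says when there is no other solution.

**Theorem 3.1** *Let Assumptions 2.1–2.3 and 3.1 hold.*

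*(i) If the true $K$ is not periodic, then $\mu$ is the only probability measure with an exponential moment that solves (5), and $(g,\mu,K)$ is identified from the distribution of $(Y_2^*,X)$.*

*(ii) If $K$ has period $a$, let $\lambda=(\delta_a+\delta_{-a})/2$. Then $(g,\mu*\lambda,K)$ and $(g,\mu,(\lambda*K_s)_s)$ are distinct structures that satisfy the assumptions and generate the same distribution of $(Y_2^*,X)$.*

*(iii) $K$ has period $a$ if and only if every $A_t$ has period $a$.*

Part (ii) shows that every periodic $K$ fails to be identified for some first stage. Part (iii) shows that the identifying condition is a property of the observed distribution.

Three other features of the assumptions are needed.

1. *Some first-stage restriction is necessary.* Without one, $\varepsilon=0$ always fits the data.

2. *A zero conditional mean cannot replace symmetry.* If $V$ is normal, split it into independent centered normals, $V=\tilde V+W$. The true value $g(X)+\tilde V$ and the error $W+\varepsilon$ produce the same report. The new error has conditional mean zero and satisfies Assumption 2.2.

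3. *Moments of all orders cannot replace the exponential moment.* Let $\eta$ be an even Schwartz probability density whose characteristic function vanishes outside $[-1,1]$. Set $p=\eta/\max\eta$, and let $K_s$ have density $(1-p(s))\eta+p(s)\,\eta*\eta$. This $K$ is symmetric and not periodic. By Lemma A.1(a), $A$ depends only on $\phi$ near $[-2,2]$. The distinct densities $\eta(v)$ and $\eta(v)(1+\cos4v)$ have the same characteristic function on $[-3,3]$.

### 3.2 Asymmetric Errors

We first keep the error unbiased and allow skewness. Let $\sigma^2(s)=\int e^2K_s(de)$. The *spectrum* of a polynomially bounded function is the support of its distributional Fourier transform.

**Assumption 3.2** $\int|e|^3K_s(de)$ is polynomially bounded in $s$, $\int eK_s(de)=0$, and $\int e^3K_s(de)=\gamma_0+\gamma_1\sigma^2(s)$ for unknown constants $\gamma_0,\gamma_1$.

Subject to the moment bound, this covers a symmetric error plus an independent, centered, skewed classical error. It also covers mixtures of two unbiased reporting types of any shape, with different variances and with weights that depend on $Y_2$.

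**Theorem 3.2** *Let Assumptions 2.1–2.3 and 3.2 hold. Suppose that the spectrum of the true $\sigma^2$ has a finite accumulation point. This is so if $\sigma^2$ is not almost everywhere constant and has a finite limit at $+\infty$ or at $-\infty$. Then $g$ and $\mu$ are identified from the distribution of $(Y_2^*,X)$. If the true $\phi$ has no real zeros, $K$ is identified as well.*

The proof uses the differential equation of Schennach (2007), with the error variance in the role of her regression function. See also Zinde-Walsh (2012).

We next keep only a quantile restriction of the kind used by Hu and Schennach (2008) and Song (2011). This permits mean-reverting errors. Fix a known $\tau\in(0,1)$. Let $\mathcal K_\tau$ consist of those $K$ with distribution function $\Gamma(e\mid s)$ and smooth density $f(e\mid s)$ such that $\Gamma(0\mid s)=\tau$ for all $s$ and

$$\|f\|_m=\sup_{e,s}\,(1+|e|)^m\max_{i+j\le m}|\partial_e^i\partial_s^jf(e\mid s)|<\infty\quad\text{for all } m.$$

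These norms make $\mathcal K_\tau$ a complete metrizable space. Let $\mathcal S$ be the Schwartz space and $\mathcal S_0=\{H\in\mathcal S:H(0)=0\}$. The functions

$$H_y(u)=(\partial_s\Gamma)(-u\mid y+u),\qquad y\in\mathbb R,$$

belong to $\mathcal S_0$. They all vanish when the error is classical.

**Definition 3.2** $K\in\mathcal K_\tau$ is *rich* if the linear span of $\{H_y\}$ is dense in $\mathcal S_0$.

**Assumption 3.3** (i) $X$ is scalar and $g(X)=\pi_0+\pi_1X$. (ii) $K\in\mathcal K_\tau$ is rich. (iii) For some unknown $a\ge0$ and $b>0$, both $|\phi(t)|e^{a|t|^b}$ and its reciprocal are polynomially bounded.

Richness is a completeness condition on the way the error law varies with the true value. Part (iii) covers the ordinary smooth and supersmooth classes of Fan (1991).

**Theorem 3.3** *(i) Under Assumptions 2.1, 2.2, 2.3(i), and 3.3, $(g,\mu,K)$ is identified from the distribution of $(Y_2^*,X)$.*

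*(ii) The rich $K$ form a dense $G_\delta$ subset of $\mathcal K_\tau$.*

*(iii) Let $\Gamma_0,\Gamma_1$ be distribution functions that equal $\tau$ at zero and agree nowhere else. Suppose they have Schwartz densities that differ at zero. If $p$ is the logistic function, then $(1-p(s))\Gamma_0+p(s)\Gamma_1$ is rich.*

### 3.3 Structural Parameters

**Assumption 3.4** $Y_2^*$ is independent of $(Y_1,X)$ given $Y_2$.

This says that the error is nondifferential. It is what remains of Song's Assumption 3.2 after the independence of $Y_1$ and $X$ given $Y_2$ is dropped.

**Theorem 3.4** *Let the hypotheses of Theorem 3.1(i), 3.2, or 3.3(i) hold, and let $(Y_1,Y_2^*,X)$ be observed.*

*(i) Suppose that $E|Y_1|<\infty$, that (2) holds, and that the true $\phi$ has no real zeros. Then $h_0$ is identified in the class of bounded measurable functions. Under Assumption 2.3(i), it is identified in the class of polynomially bounded measurable functions.*

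*(ii) Suppose that Assumption 3.4 holds and that, for the true $K$, the map $q\mapsto\int K_s(\cdot-s)q(s)\,ds$ is one-to-one on $L^1(\mathbb R)$. In the case of Theorem 3.2, suppose also that the true $\phi$ has no real zeros. Then the joint distribution of $(Y_1,Y_2,X)$ is identified. So is every parameter that this distribution identifies, including $(\theta_0,h_0)$ whenever (1) has a unique solution.*

Part (i) needs neither Assumption 3.4 nor injectivity. The measurement error may be correlated with the structural error. The outcome may also be mismeasured, provided its error has mean zero given $X$. This matters for Engel curves, where the same reporting mistakes enter both sides of the equation.

Part (ii) places no restriction on the law of $Y_1$ given $(Y_2,X)$. It therefore applies equally to instrumental quantile models and nonseparable triangular models.

The injectivity in part (ii) is the condition on the measurement operator used by Hu and Schennach. It holds, for example, if $K_s=(1-p(s))N(0,v_0)+p(s)N(0,v_1)$ with $v_0<v_1$ and $p<1/2$. In that case a null vector $q$ satisfies $(1-p)q=-N(0,v_1-v_0)*(pq)$. Hence $\int(1-p)|q|\le\int p|q|$, and $q=0$.

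As an illustration, take Song's first simulation design with its disturbances left untruncated:

$$Y_1=\frac{e^{Y_2}}{1+e^{Y_2}}+U,\qquad Y_2=0.6X+0.2(U+1)+0.2U_2,\qquad \varepsilon=1.5e^{-Y_2}U_3 .$$

Here $U,U_2,U_3$ are independent normals, $U$ and $U_3$ are centered, and $X$ is independent of them with support $[0,2]$. The regressor is endogenous, and $Y_1$ is not independent of $X$ given $Y_2$. Theorems 3.1 and 3.4(i) identify both $h_0$ and the error distribution.

## 4 Consistency

We now estimate model (2) under symmetric errors. Let $\hat g$ be an estimator of $g$, and put $\hat T_i=\hat g(X_i)$. With $L(u)=(1-|u|)_+$, a bandwidth $b_n$, and the convention $0/0=0$, define

$$\hat A_t(z)=\frac{\sum_i e^{it(Y_{2i}^*-\hat T_i)}L((\hat T_i-z)/b_n)}{\sum_i L((\hat T_i-z)/b_n)}.$$

Fix $r,B>0$. Let $\mathcal M$ be the set of probability measures $\nu$ with $\int e^{r|v|}d\nu\le B$. Let $\mathcal H$ be the set of functions whose supremum norm and Lipschitz constant are at most $B$. These sets are compact under weak convergence and locally uniform convergence, respectively. For closed convex sieves $\mathcal M_n\subset\mathcal M$ and $\mathcal H_n\subset\mathcal H$, the two stages are

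$$\hat\mu\in\arg\min_{\nu\in\mathcal M_n}\iint\Big\{\mathrm{Im}\int e^{-itv}\hat A_t(z+v)\,\nu(dv)\Big\}^2e^{-|t|-r|z|}\,dt\,dz, \tag{6}$$

$$\hat h\in\arg\min_{h\in\mathcal H_n}\frac1n\sum_{i=1}^n\Big\{Y_{1i}-\int h(\hat T_i+v)\,\hat\mu(dv)\Big\}^2. \tag{7}$$

Each stage minimizes a convex quadratic over a convex set. The measurement error distribution is never estimated.

**Assumption 4.1** The data are i.i.d. and $E[Y_1^2]<\infty$.

**Assumption 4.2** $b_n\to0$, $nb_n\to\infty$, and $n^{-1}\sum_i|\hat T_i-T_i|=o_p(b_n^2)$.

**Assumption 4.3** There are $\mu_n\in\mathcal M_n$ and $h_n\in\mathcal H_n$ with $\mu_n\to\mu$ weakly and $h_n\to h_0$ locally uniformly.

**Theorem 4.1** *Let Assumptions 2.1, 2.2, 2.3(i), 3.1, and 4.1–4.3 hold, and let $K$ be nonperiodic.*

*(i) $\hat\mu\to\mu$ in probability in the bounded Lipschitz metric.*

*(ii) If (2) holds and $\phi$ has no real zeros, then $\sup_{|s|\le M}|\hat h(s)-h_0(s)|=o_p(1)$ for every $M$.*

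## 5 Asymptotic Normality

Song's application takes $Y_2$ to be normal given $X$. In the linear homoskedastic version of that specification, identity (3) gives a root-n estimator of the first stage while $K$ remains nonparametric. Let $m_j(x)=E[R^j\mid X=x]$.

**Assumption 5.1**

(i) The data are i.i.d. The instrument is scalar and bounded, with a density $f_X$ that is continuous and positive on a compact interval $I$.

(ii) $Y_2=\pi_0+\pi_1X+V$, where $\pi_1\ne0$ and $V\sim N(0,\sigma_V^2)$ is independent of $X$, with $\sigma_V>0$.

(iii) $E[\varepsilon\mid Y_2]=E[\varepsilon^3\mid Y_2]=0$, and $E[\varepsilon^6\mid Y_2=s]\le Ce^{C|s|}$ for some $C$.

(iv) $w$ is a continuously differentiable function supported in $I$, with $\int w'm_2\ne0$.

A weight $w$ as in (iv) exists whenever $\sigma^2(\cdot)$ is not almost everywhere constant, because $m_2$ is then analytic and nonconstant.

Let $\hat\pi$ and $\hat R_i$ be the least squares coefficients and residuals from regressing $Y_2^*$ on $\bar X=(1,X)^\top$. Divide $I$ into $\lceil n^{3/4}\rceil$ equal cells, and let $\hat m_j$ be the cell mean of $\hat R_i^j$. Set

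$$\hat\sigma_V^2=-\frac{\hat\pi_1\int w\,\hat m_3}{3\int w'\,\hat m_2}.$$

Write $J_2=\int w'm_2$, $J_3=\int wm_3$, and $(\ell_0,\ell_1)^\top=E[\bar X\bar X^\top]^{-1}\bar XR$.

**Theorem 5.1** *Under Assumptions 2.2 and 5.1, $(\hat\pi_0,\hat\pi_1,\hat\sigma_V^2)$ is root-n consistent and asymptotically normal, with influence function $(\ell_0,\ell_1,\Psi)$, where*

$$\Psi=-\frac1{3J_2}\Big\{J_3\ell_1-3\pi_1\!\int\! w(x)m_2(x)(\ell_0+\ell_1x)\,dx+\frac{\pi_1w(X)(R^3-m_3(X))+3\sigma_V^2w'(X)(R^2-m_2(X))}{f_X(X)}\Big\}.$$

## 6 Summary and Concluding Remarks

Under an additive, independent first stage and the tail, exclusion, and support conditions of Section 2, a symmetric measurement error is identified from the report and the instrument whenever its law is not periodic in the true value. The outcome equation is then left free. Under the conditions of Theorem 3.4, one instrument handles both endogeneity and measurement error.

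Our assumptions are not nested with those of Hu and Schennach (2008). We restrict the first stage where they restrict the outcome, and all dependence of the residual's distribution on the instrument is attributed to measurement error. We do not treat the zero-mode normalization. Convergence rates for (6) and (7), and estimation for a general residual $\rho$, remain open.

## A Mathematical Appendix

For a complex measure $\lambda$ with finite absolute moments of all orders, put

$$\hat\lambda(\omega)=\int e^{i\omega v}\lambda(dv),\qquad C_\lambda f(z)=\int f(z+v)\lambda(dv).$$

Schwartz functions are identified with the measures they define. Note that $C_\lambda C_{\lambda'}=C_{\lambda*\lambda'}$, and that $C_\lambda$ preserves equality almost everywhere. Let $\mathcal Ff(\omega)=\int f(s)e^{-i\omega s}ds$, understood as a tempered distribution, and let $\mathrm{sp}(f)$ be its support. Write $\lambda_t(dv)=e^{itv}\lambda(dv)$, so that $A_t=C_{\mu_t}k_t$. Tildes mark a rival structure.

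The first lemma collects standard facts.

**Lemma A.1** *Let $f$ be measurable and polynomially bounded.*

*(a) $\mathcal F(C_\lambda f)=\hat\lambda\,\mathcal Ff$. In particular, $C_\lambda f=0$ implies that $\hat\lambda$ vanishes on $\mathrm{sp}(f)$.*

*(b) If $\omega_0$ is an isolated point of $\mathrm{sp}(f)$, there is $\zeta\in\mathcal S$ with $\hat\zeta=1$ near $\omega_0$ and $C_\zeta f(s)=P(s)e^{i\omega_0s}$ for a nonzero polynomial $P$. If $f$ is bounded, $P$ is constant.*

*(c) If $f$ is bounded and $\mathrm{sp}(f)\subset b\mathbb Z$ with $b>0$, then $f$ has period $2\pi/b$.*

*(d) Let $M_N(f)=(2N)^{-1}\int_{-N}^Nf(s)e^{-i\omega_0s}ds$. If $f$ is bounded, then $M_N(C_\lambda f)-\hat\lambda(\omega_0)M_N(f)\to0$ as $N\to\infty$.*

**Proof of Lemma A.1** (a) The function $\hat\lambda$ is smooth with bounded derivatives, and the identity follows from Fubini's theorem.

(b) Choose $\hat\zeta\in C_c^\infty$ equal to one near $\omega_0$, with support meeting $\mathrm{sp}(f)$ only at $\omega_0$. Then $\hat\zeta\mathcal Ff$ is a nonzero distribution supported at one point. It is therefore a finite combination of derivatives of a point mass. If $f$ is bounded, so is $C_\zeta f$.

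(c) By (b), $\mathcal Ff$ is a multiple of a point mass near each point of $b\mathbb Z$. Hence $(e^{2\pi i\omega/b}-1)\mathcal Ff=0$.

(d) We have $|M_N(f(\cdot+v))-e^{i\omega_0v}M_N(f)|\le\|f\|_\infty\min(2,|v|/N)$. Integrate with respect to $|\lambda|$. □

**Lemma A.2** *Suppose two structures satisfy Assumptions 2.1–2.3, share the same $g$, and generate the same distribution of $(Y_2^*,X)$. Then $A_t=\tilde A_t$ almost everywhere on $\mathbb R$, for every $t$.*

**Proof of Lemma A.2** Given $(X,V)$, the error has law $K_{T+V}$. Hence $A_t(T)=E[e^{itR}\mid X]=\tilde A_t(T)$ almost surely. This proves the claim under Assumption 2.3(i).

Under 2.3(ii), the function $z\mapsto\int q(s)f_V(s-z)\,ds$ is holomorphic on the strip for every bounded $q$. Indeed, the mean value property bounds $\sup_z|f_V(s-z)|$ over a small disc by a constant times the area integral over a larger disc, and that bound is integrable in $s$. Taking $q(s)=e^{its}k_t(s)$ shows that $A_t$ is real analytic, and likewise $\tilde A_t$. The two agree on the support of $T$, hence everywhere. □

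**Proof of Theorem 3.1** (i) Let $\nu\ne\mu$ be a probability measure with an exponential moment that solves (5), and let $\psi$ be its characteristic function. Steps 1–4 show that $K$ is periodic.

Both $\phi$ and $\psi$ are holomorphic on a strip around $\mathbb R$. Thus $c=\phi/\psi$ is meromorphic there. It is nonconstant, because $c(0)=1$ and $\nu\neq\mu$.

*Step 1: a cross-relation.* The function $k_t$ is real. Subtracting the complex conjugate in (5) gives

$$C_{\kappa^t}k_t=0,\qquad \kappa^t=\mu_t*\nu_{-t}-\mu_{-t}*\nu_t. \tag{8}$$

The transform of $\kappa^t$ is

$$D(t,\omega)=\phi(\omega+t)\psi(\omega-t)-\phi(\omega-t)\psi(\omega+t).$$

By Lemma A.1(a),

$$\mathrm{sp}(k_t)\subset\{\omega:D(t,\omega)=0\}. \tag{9}$$

Let $\Pi=\{t\in\mathbb R:c(\cdot+2t)=c\}$. Since $c$ is nonconstant and meromorphic, $\Pi$ is a discrete subgroup of $\mathbb R$. Hence $\Pi\subset b\mathbb Z$ for some $b>0$. For $t\notin\Pi$, the analytic function $D(t,\cdot)$ is not identically zero, so every point of $\mathrm{sp}(k_t)$ is isolated.

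*Step 2: continuity in $t$, uniformly over the true value.* For real $u$ near zero, $c(-u)=\overline{c(u)}$. If $\mathrm{Im}\,c$ is not identically zero there, it is odd and analytic, hence strictly monotone near zero. Otherwise $c$ is real, even, and nonconstant, hence strictly monotone in $|u|$ near zero.

In both cases there is $\delta>0$ such that, on $(-2\delta,2\delta)$, the function $\psi$ has no zero and $c(u)=c(u')$ forces $u=\pm u'$. Take $u=\omega+t$ and $u'=\omega-t$. Then (9) gives

$$\mathrm{sp}(k_t)\cap(-\delta,\delta)\subset\{0\}\qquad\text{for }0<|t|<\delta.$$

Choose a Schwartz probability density $\eta$ with $\hat\eta$ supported in $(-\delta,\delta)$. For $0<|t|<\delta$, the bounded continuous function $C_\eta k_t$ has spectrum in $\{0\}$, so it is a constant $d(t)$. By dominated convergence, $d(t)=\int k_t\eta\to1$ as $t\to0$. In particular,

$$0\in\mathrm{sp}(k_t)\quad\text{for all small } t\neq 0. \tag{10}$$

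Moreover, $\int(1-k_t(z+v))\eta(v)\,dv=1-d(t)$ for every $z$. Since $1-k_t\ge0$ and $\eta$ is bounded away from zero on some interval,

$$\beta(t):=\sup_z\int_z^{z+1}(1-k_t(s))\,ds\to0\qquad\text{as } t\to0.$$

Real characteristic functions satisfy $|k_t-k_{t'}|^2\le2(1-k_{t-t'})$. By the Cauchy–Schwarz inequality,

$$\sup_z\int_z^{z+1}|k_t(s)-k_{t'}(s)|\,ds\le\sqrt{2\beta(t-t')}\qquad\text{for all }t,t'. \tag{11}$$

*Step 3: each frequency is a center of symmetry of $c$.* Let $\Omega=\{\omega:D(t,\omega)=0\text{ for all }t\}$. We claim that $\mathrm{sp}(k_{t_0})\subset\Omega$ for every $t_0\notin\Pi$.

Take $\omega_0\in\mathrm{sp}(k_{t_0})$, which is an isolated point by Step 1. Define $M_N$ at this frequency, for integer $N$. By Lemma A.1(b) and (d), $M_N(k_{t_0})\to\alpha$ for some $\alpha\ne0$. By (11),

$$\liminf_N|M_N(k_t)|\ge|\alpha|/2$$

for all $t$ in a neighborhood of $t_0$. On the other hand, (8) and Lemma A.1(d) give $D(t,\omega_0)M_N(k_t)\to0$. Thus $D(t,\omega_0)=0$ for $t$ near $t_0$, and for all $t$ by analyticity. This proves the claim.

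*Step 4: periodicity.* If $\omega\in\Omega$, then $c(\omega+u)=c(\omega-u)$ identically in $u$. By (10) and Step 3, $0\in\Omega$, so $c$ is even. For any $\omega\in\Omega$ it follows that $c(u+2\omega)=c(-u)=c(u)$. Hence $\Omega\subset\Pi\subset b\mathbb Z$.

By Step 3 and Lemma A.1(c), $k_t$ has period $a=2\pi/b$ for every $t\notin\Pi$. Apply this to a countable dense set of $t$, and use the continuity of $t\mapsto k_t(s)$. We obtain $K_{s+a}=K_s$ for almost every $s$. Therefore, if $K$ is not periodic, $\mu$ is the only solution of (5) with an exponential moment.

*Step 5: the structure.* Symmetry gives $g(X)=E[Y_2^*\mid X]$, so $g$ is identified. By Lemma A.2, a rival structure has the same $A$. Its $\tilde\mu$ therefore solves (5), and so $\tilde\mu=\mu$.

It remains to show that, for a fixed $\mu$, the function $A$ determines a symmetric $K$. Put $\Delta_t=k_t-\tilde k_t=\Delta_{-t}$. Then $C_{\mu_t}\Delta_t=C_{\mu_{-t}}\Delta_t=0$. Let $\mathcal Z$ be the countable set of real zeros of $\phi$. By Lemma A.1(a),

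$$\mathrm{sp}(\Delta_t)\subset(\mathcal Z-t)\cap(\mathcal Z+t).$$

The right side is empty unless $2t$ lies in the countable set $\mathcal Z-\mathcal Z$. Thus $\Delta_t=0$ for a dense set of $t$, and $K_s=\tilde K_s$ for almost every $s$.

(ii) Since $k_t(s\pm a)=k_t(s)$, both structures have $\cos(ta)A_t(z)$ in place of $A_t(z)$. Convolution with $\lambda$ preserves the assumptions, and $\mu*\lambda\ne\mu$ because the variances differ.

(iii) The symmetric family $(K_{s+a})_s$ generates $A_t(\cdot+a)$. The last argument of Step 5 does not use nonperiodicity. It shows that $A_t(\cdot+a)=A_t$ for all $t$ if and only if $K_{s+a}=K_s$ almost everywhere. □

**Proof of Theorem 3.2** Again $g(X)=E[Y_2^*\mid X]$. By Lemma A.2, the distribution with characteristic function $t\mapsto A_t(z)$ is identified for almost every $z$. Its second and third moments are

$$E[V^2]+C_\mu\sigma^2(z)\qquad\text{and}\qquad E[V^3]+\gamma_0+\int(3v+\gamma_1)\sigma^2(z+v)\,\mu(dv).$$

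Let $S=\mathcal F\sigma^2$. Constants have spectrum in $\{0\}$, so on $\mathbb R\setminus\{0\}$ we have

$$\phi S=\tilde\phi\tilde S,\qquad(\gamma_1\phi-3i\phi')S=(\tilde\gamma_1\tilde\phi-3i\tilde\phi')\tilde S.$$

Eliminating $\tilde S$ gives $GS=0$ there, where

$$G=(\gamma_1-\tilde\gamma_1)\phi\tilde\phi-3i(\phi'\tilde\phi-\phi\tilde\phi').$$

The analytic function $G$ vanishes on $\mathrm{sp}(\sigma^2)\setminus\{0\}$, which has a finite accumulation point. Hence $G\equiv0$. Since $\phi'(0)=\tilde\phi'(0)=0$, evaluation at zero gives $\gamma_1=\tilde\gamma_1$. Then $(\phi/\tilde\phi)'=0$ near zero, and $\phi=\tilde\phi$ by analyticity. If $\phi$ has no real zeros, the equation $\phi(\cdot+t)\mathcal F(k_t-\tilde k_t)=0$ gives $K=\tilde K$.

For the sufficient condition, suppose that $f=\sigma^2-\sigma^2(+\infty)$ has a spectrum with no finite accumulation point. If that spectrum contains a point $\omega_0$, Lemma A.1(b) gives $C_\zeta f(z)=P(z)e^{i\omega_0z}$ with $P\ne0$. But $|f(z+v)|$ is bounded by a polynomial in $|v|$, uniformly in $z\ge0$. Dominated convergence then gives $C_\zeta f(z)\to0$ as $z\to+\infty$, a contradiction. So $f=0$ almost everywhere. The case of $-\infty$ is the same. □

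**Proof of Theorem 3.3** For $j\ge1$,

$$\partial_s^j\Gamma(e\mid s)=\int_{-\infty}^e\partial_s^jf=-\int_e^\infty\partial_s^jf .$$

It follows that $H_y\in\mathcal S_0$, that $y\mapsto H_y$ is smooth into $\mathcal S$, and that $K\mapsto H_y$ is continuous.

(i) The function $E[Y_2^*\mid X]-\pi_1X$ is bounded and $X$ is unbounded, so $\pi_1$ is identified. For a rival structure, absorb $\tilde\pi_0-\pi_0$ into $\tilde V$. This leaves $|\tilde\phi|$ unchanged and gives both structures the same $T$.

The continuous function

$$P(Y_2^*\le y\mid T=z)=\int\Gamma(y-z-v\mid z+v)\,\mu(dv)$$

is common to the two structures. Put $z=y+u$ and differentiate in $y$. This gives $C_\mu H_y=C_{\tilde\mu}\tilde H_y$.

By Assumption 3.3(iii), one of $\phi/\tilde\phi$ and $\tilde\phi/\phi$ is polynomially bounded. Both structures are rich, so we may take it to be $c=\phi/\tilde\phi$. Then

$$\int c\,\mathcal FH_y=\int\mathcal F\tilde H_y=2\pi\tilde H_y(0)=0\qquad\text{for all }y.$$

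By richness, the continuous functional $H\mapsto\int c\,\mathcal FH$ vanishes on $\mathcal S_0$. It is therefore a multiple of $H(0)$, so $c$ is constant and equals $c(0)=1$. The mean-zero normalization now gives $\tilde\pi_0=\pi_0$ and $\tilde\mu=\mu$. Since $\phi$ has no zeros, $K=\tilde K$ as in the preceding proof.

(ii) Choose a countable dense subset of $\mathcal S_0$ consisting of compactly supported functions. For $\xi$ in this set and $m\ge1$, let $O_{\xi,m}$ be the set of $K$ for which the span of $\{H_y\}$ contains a function at distance less than $1/m$ from $\xi$ in the $m$th Schwartz norm. Each $O_{\xi,m}$ is open, and their intersection is the set of rich $K$. By Baire's theorem, it suffices to show that each is dense.

Take any $K$. After mixing in a small amount of a normal law with $\tau$-quantile zero, we may assume $f>0$. Fix an integer $l$ and a function $\chi\in C_c^\infty$ with $\int\chi^2=1$. Put $\chi_N(y)=\chi(y)\sin(Ny)$ and

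$$\Gamma^N(e\mid s)=\Gamma(e\mid s)+N^{-l-2}\chi_N(s+e)\,\xi(-e).$$

The perturbation has fixed compact support and vanishes at $e=0$. Also $\|f^N-f\|_l=O(1/N)$. Thus $\Gamma^N$ belongs to $\mathcal K_\tau$ for large $N$.

We have $H_y^N=H_y+N^{-l-2}\chi_N'(y)\,\xi$, and hence

$$2N^{l+1}\int\chi(y)\cos(Ny)H_y^N\,dy\to\xi\quad\text{in }\mathcal S.$$

Indeed, the contribution of $H_y$ tends to zero by repeated integration by parts, and the coefficient of $\xi$ tends to $\int\chi^2=1$. The integral lies in the closed span of $\{H^N_y\}$, so $\Gamma^N\in O_{\xi,m}$ for large $N$. Since $l$ was arbitrary, $O_{\xi,m}$ is dense.

(iii) Here $H_y(u)=p'(y+u)\Delta(u)$, where $\Delta(u)=\Gamma_1(-u)-\Gamma_0(-u)$. Suppose that a tempered distribution $\kappa$ annihilates every $H_y$. Then $\Delta\kappa$ annihilates every translate of the logistic density $p'$, whose Fourier transform has no zeros. Hence $\Delta\kappa=0$. The only zero of $\Delta$ is a simple zero at the origin, so $\kappa$ is a multiple of $\delta_0$. Richness follows from the Hahn–Banach theorem. □

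**Proof of Theorem 3.4** (i) The objects $g$ and $\mu$ are identified, and (2) reads $E[Y_1\mid X]=C_\mu h_0(T)$. If $h$ is another solution, then $C_\mu(h-h_0)=0$ almost everywhere on $\mathbb R$. Under Assumption 2.3(ii), this uses the analyticity shown in Lemma A.2. Since $\phi$ has no real zeros, Lemma A.1(a) gives $h=h_0$ almost everywhere.

(ii) For a Borel set $F$, the measure $P(Y_2\in\cdot\,,(Y_1,X)\in F)$ has a density $q_F\in L^1$. By Assumption 3.4,

$$P(Y_2^*\in\cdot\,,(Y_1,X)\in F)=\int K_s(\cdot-s)q_F(s)\,ds.$$

The left side is observed and $K$ is identified. Injectivity therefore determines $q_F$ for every $F$. □

**Proof of Theorem 4.1** (i) Fix $t$. Let $z$ be a Lebesgue point of both $f_T$ and $A_tf_T$ with $f_T(z)>0$, which holds for almost every $z$. Divide the numerator and denominator of $\hat A_t(z)$ by $nb_n$. Replacing $\hat T_i$ with $T_i$ changes each by at most

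$$(|t|/b_n+1/b_n^2)\,n^{-1}\textstyle\sum_i|\hat T_i-T_i|=o_p(1).$$

After the replacement, their means tend to $A_t(z)f_T(z)$ and $f_T(z)$, and their variances are $O(1/(nb_n))$. So $\hat A_t(z)\to A_t(z)$ in probability.

Let $\|\cdot\|$ be the $L^2$ norm with weight $e^{-|t|-r|z|}$. Since $|\hat A|\le1$ and $|A|\le1$, bounded convergence gives $\|\hat A-A\|=o_p(1)$. Let $\hat Q$ be the criterion in (6), and let $Q$ be the same criterion with $A$ in place of $\hat A$. Jensen's inequality and the bound $e^{-r|z-v|}\le e^{-r|z|}e^{r|v|}$ give

$$\sup_{\nu\in\mathcal M}|\hat Q(\nu)^{1/2}-Q(\nu)^{1/2}|\le B^{1/2}\|\hat A-A\|=o_p(1).$$

Put $a_v(t,z)=\mathrm{Im}\{e^{-itv}A_t(z+v)\}$. By continuity of translations, $v\mapsto a_v$ is bounded and continuous in $\|\cdot\|$. Hence $Q(\nu)=\iint\langle a_v,a_{v'}\rangle\,\nu(dv)\nu(dv')$ is weakly continuous.

Since $A_t(z)$ is continuous in $t$, the equation $Q(\nu)=0$ is equivalent to (5). By Theorem 3.1, its only solution in the compact set $\mathcal M$ is $\mu$. Finally, $Q(\hat\mu)\le Q(\mu_n)+o_p(1)=o_p(1)$, which proves the claim.

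(ii) Let $d_{BL}$ be the bounded Lipschitz metric. Uniformly over $h\in\mathcal H$,

$$|C_{\hat\mu}h(\hat T_i)-C_\mu h(T_i)|\le B\min(2,|\hat T_i-T_i|)+2B\,d_{BL}(\hat\mu,\mu).$$

By the Cauchy–Schwarz inequality and the uniform law of large numbers on the compact set $\mathcal H$, the criterion in (7) converges uniformly in probability to

$$E[\mathrm{Var}(Y_1\mid X)]+E[\{C_\mu(h-h_0)(T)\}^2].$$

This limit is continuous in $h$. By the proof of Theorem 3.4(i), it is minimized only at $h_0$. Comparing $\hat h$ with $h_n$ completes the proof. □

**Proof of Theorem 5.1** With $z=\pi_0+\pi_1x$,

$$m_2(x)=\sigma_V^2+E[\sigma^2(z+V)],\qquad m_3(x)=3E[V\sigma^2(z+V)].$$

Both functions are smooth. Differentiating the normal density gives $\pi_1m_3=3\sigma_V^2m_2'$, which is (3). Integration by parts yields $\sigma_V^2=-\pi_1J_3/(3J_2)$.

Next, let $u$ be continuous and supported in $I$. Let $\Xi$ be a variable whose conditional mean $m$ is Lipschitz on $I$ and whose conditional variance is bounded there. Let $\hat m$ be its cell mean. We claim that

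$$\int u(\hat m-m)=\frac1n\sum_i\frac{u(X_i)}{f_X(X_i)}\{\Xi_i-m(X_i)\}+o_p(n^{-1/2}). \tag{12}$$

The expected cell counts are of order $n^{1/4}$. By Bernstein's inequality and a union bound, the ratio of each count to its expectation tends to one, uniformly over cells, in probability. Therefore

$$\int u\hat m=\frac1n\sum_ia_{ni}\Xi_i,\qquad\max_i|a_{ni}-u(X_i)/f_X(X_i)|=o_p(1),$$

where the weights $a_{ni}$ depend only on $X_1,\dots,X_n$. When no cell is empty, the conditional bias is $O(n^{-3/4})$. Replacing $a_{ni}$ by $u(X_i)/f_X(X_i)$ in the centered sum produces an error with conditional mean zero and conditional variance $o_p(1/n)$. This proves (12).

Least squares has influence function $(\ell_0,\ell_1)$, and $\hat R_i=R_i-\bar X_i^\top(\hat\pi-\pi)$. Expand $\hat R_i^2$ and $\hat R_i^3$ as polynomials in $\hat\pi-\pi$, and apply (12) to each coefficient. Since $E[R\mid X]=0$, the estimator $\int w'\hat m_2$ has influence function

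$$\frac{w'(X)}{f_X(X)}(R^2-m_2(X)).$$

The estimator $\int w\hat m_3$ has influence function

$$\frac{w(X)}{f_X(X)}(R^3-m_3(X))-3\int w(x)m_2(x)(\ell_0+\ell_1x)\,dx.$$

All these influence functions have finite variance. The delta method and the central limit theorem give the result. □
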